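# Bounds on the Number of Clusters in Exact Additive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The additive clustering model writes the similarities between $n$ objects as sums of positive cluster weights plus a constant, which may be negative. An exact fit is known to be possible with $n(n-1)/2$ clusters. We show that $O(n\log(nK))$ clusters suffice when the similarities belong to $\{0,\dots,K-1\}$, and we give a randomized procedure that finds them. This order is optimal for $n^\varepsilon\le K\le 2^n$, with $\varepsilon>0$ fixed. Reproducing only the rank order of arbitrary similarities takes $\Theta(n\log n)$ clusters in the worst case. We also show that no linear bound holds. Almost every $0-1$ matrix needs $\Omega(n\sqrt{\log n}/\log\log n)$ clusters with positive real weights and a constant, whereas $2n$ clusters suffice with weights of both signs.

**Keywords:** additive clustering, additive constant, exact fit, nonmetric data.

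**Résumé**

Des similarités entre $n$ objets, à valeurs dans $\{0,\dots,K-1\}$, admettent une représentation additive exacte par $O(n\log(nK))$ classes de poids positifs et une constante de signe quelconque. Cet ordre est optimal pour $n^\varepsilon\le K\le 2^n$, où $\varepsilon>0$ est fixé. Reproduire seulement l'ordre des similarités demande $\Theta(n\log n)$ classes dans le pire cas. Presque toute matrice $0-1$ exige $\Omega(n\sqrt{\log n}/\log\log n)$ classes dans ce modèle, contre au plus $2n$ si le signe des poids est libre.

**Mots clés:** classification additive, constante additive, ajustement exact, données non métriques.

## 1 Introduction

The additive clustering model (ADCLUS) of Shepard and Arabie [20], like the qualitative factor analysis of Mirkin [15], accounts for the similarity of two objects by the features they share. A symmetric matrix $S=(s_{ij})$ of order $n$ is *represented* with $m$ clusters if

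$$s_{ij}=c+\sum_{k=1}^m w_kp_{ik}p_{jk}\qquad\text{for all } i\ne j. \tag{1}$$

Here $P=(p_{ik})$ is an $n\times m$ binary matrix whose columns describe the clusters, the $w_k$ are real weights and $c$ is the additive constant. The diagonal of $S$ is ignored. In ADCLUS proper, the weights are positive and $c$ has any sign.

Algorithms for fitting the model include MAPCLUS [1] and Mirkin's sequential methods [15]. Hansen, Jaumard and Meyer [11] study four variants, according to whether the constant is present and whether the weights must be positive. They prove that in each variant the residual of the exact sequential algorithm tends to zero. For positive weights without a constant, they prove that it vanishes after at most $n(n-1)/2$ steps.

That bound spends one cluster per datum, so one would like to know how many clusters are really needed. In multidimensional scaling the corresponding question is settled. With an additive constant, $n-2$ dimensions give an exact fit (Lingoes [14]), and almost every rank order needs a linear number of dimensions (Bilu and Linial [3]). For ADCLUS we know of no subquadratic bound, even for $0-1$ data.

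Several neighbouring questions have been studied. Without a constant, the classical example of Erdős, Goodman and Pósa [7] needs $\lfloor n^2/4\rfloor$ positive clusters. Kueng and Tropp [13] recover decompositions with $O(\sqrt n)$ binary components when these exist and satisfy an independence condition. Riasanovsky and El Kazdadi [19] compute approximate decompositions into products of two sign vectors. Sign matrices with orthogonal rows, which correspond to equal weights and constant similarities, are counted by Ferber, Jain and Zhao [8] in the square case and by Davis [6] when the number of columns is at least cubic.

In this paper we consider similarities in $\{0,\dots,K-1\}$, such as ratings, confusion counts or ranks. For ADCLUS proper we obtain three results.

- $O(n\log(nK))$ clusters always give an exact fit. This is the right order when $n^\varepsilon\le K\le2^n$ (Theorem 1).
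- Every rank order is reproduced with $O(n\log n)$ clusters, and almost every one needs that many (Theorem 2).
- For $K\le n$, almost every matrix needs $\Omega(n\sqrt{\log n\log K}/\log\log n)$ clusters, with no assumption on the size or precision of the positive weights (Theorem 3).

For fixed $K$, the constant therefore removes nearly all the cost of positivity, but an unbounded factor remains. Table 1 collects the bounds. We do not determine the exact order in its last line when $K=n^{o(1)}$.

| Weights | Constant | $K=2$ | $n^\varepsilon\le K\le 2^n$ |
|---|---|---|---|
| unrestricted | with or without | $\Theta(n)$ | $\Theta(n\log K)$ |
| positive | without | $\Theta(n^2)$ | $\Theta(n^2)$ |
| positive | with | $\Omega(n\sqrt{\log n}/\log\log n)$, $O(n\log n)$ | $\Theta(n\log K)$ |

Table 1: Worst-case number of clusters for an exact fit

Section 2 disposes of the three elementary variants. Section 3 constructs representations with positive weights and a constant, and Section 4 shows that few matrices $P$ can occur in such representations. The theorems are deduced in Section 5. The Appendix proves an anti-concentration inequality used in Section 4.

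## 2 The exact representation problem

For $K\ge2$, let $\mathcal S(n,K)$ be the set of the $K^{n(n-1)/2}$ similarity matrices with entries in $\{0,\dots,K-1\}$. Logarithms are in base 2, and implied constants are absolute unless stated otherwise. Empty clusters are allowed, so a representation can always be padded to a larger $m$.

**Observation 1** (see Odlyzko [16]) *Over any field, an affine subspace of dimension $d$ contains at most $K^d$ points whose coordinates all lie in a given set of size $K$.*

Indeed, some $d$ coordinates determine the points of the subspace. In particular, a fixed $n\times m$ matrix $P$ represents at most $K^{m+1}$ elements of $\mathcal S(n,K)$ as $w$ and $c$ vary.

**Proposition 1** *For large $n$, at most a fraction $K^{-n^2/4}$ of $\mathcal S(n,K)$ can be represented with at most $\frac1{16}\min\{n^2,n\log K\}$ clusters, even with unrestricted weights and a constant.*

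**Proof:** Let $m$ be the integer part of this bound. At most $2^{nm}K^{m+1}\le K^{n^2/8+1}$ matrices are represented with $m$ clusters. ■

**Proposition 2** *Suppose there is no additive constant. Every $S\in\mathcal S(n,K)$ is represented with $2n\lceil\log K\rceil$ clusters of unrestricted weights, and also with $n(n-1)/2$ clusters of positive weights. Some $S\in\mathcal S(n,2)$ needs $\lfloor n^2/4\rfloor$ clusters of positive weights.*

**Proof:** For an object $i$ and a binary position $b$, let $D$ be the set of $j>i$ such that digit $b$ of $s_{ij}$ is 1. Take $D\cup\{i\}$ with weight $2^b$ and $D$ with weight $-2^b$. This gives the first bound. One cluster per pair gives the second.

For the last statement take, as in [7], the adjacency matrix of a balanced complete bipartite graph. A cluster of positive weight contains no pair of similarity 0, so it covers at most one edge. ■

This proves the first two lines of Table 1. The bipartite example also shows that a nonnegative constant does not help in the worst case. The constant used below is negative.

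## 3 The positive problem with additive constant: construction

In this section $\|\cdot\|$ is the spectral norm, and $[x]$ denotes the matrix $xx^t$ with its diagonal set to zero. Matrices have order $N=2^L$, where $L\ge1$. We shall write any symmetric integer matrix with zero diagonal as a short positive combination of matrices $[x]$ with $x\in\{-1,1\}^N$.

A batch of $O(N)$ random sign vectors can divide the norm of the residual by a constant. Repeating this with smaller and smaller weights converges, but gives no finite termination. We therefore shrink the set of rows being corrected together with the weight. When the weight reaches 1, a single row is being corrected, and it can be cancelled exactly.

A *block of level* $\ell$, for $0\le\ell\le L$, is one of the $N/2^\ell$ consecutive intervals of length $2^\ell$ that partition $\{1,\dots,N\}$. Blocks of the same level are ordered from left to right. We write $R_{IJ}$ for the submatrix of $R$ with rows in $I$ and columns in $J$.

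### 3.1 Mathematical properties

We start with a concentration bound, obtained by a known smoothing argument.

**Observation 2** *Let $g$ be a centered Gaussian vector in $\mathbb R^d$ whose covariance matrix has its eigenvalues in $[1/2,3/2]$. Let $x^1,\dots,x^M$ be independent copies of $x=\operatorname{sign}(g)$. If $0<\varepsilon<1$, $u>0$ and $M\ge C(\varepsilon)(d+u)$, then*

$$\Big\|\sum_k\big([x^k]-E[x]\big)\Big\|\le\varepsilon M$$

*with probability at least $1-2e^{-u}$.*

**Proof:** Write $g=g'+z/\sqrt2$, where $z$ is standard Gaussian and independent of $g'$. The covariance of $g'$ has norm at most 1. Given $g'$, the $x_i$ are independent with means $\operatorname{erf}(g'_i)$. The function $\operatorname{erf}$ is odd and $2/\sqrt\pi$-Lipschitz.

Let $v$ be a unit vector. Hoeffding's lemma conditionally on $g'$, followed by Gaussian concentration, gives
$$E\exp(\theta\, v\cdot x)\le\exp(\theta^2/2+2\theta^2/\pi)\qquad(\theta\in\mathbb R).$$
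By Bernstein's inequality, $\sum_k(v\cdot x^k)^2$ is thus within $\varepsilon M/2$ of its mean except with probability $2\exp(-\Omega(\varepsilon^2M))$. A union bound over a $1/4$-net of the sphere with at most $9^d$ points concludes (see [22] for these tools). The diagonal plays no role, as $x_i^2=1$. ■

Put $\alpha=2^{-10}$ and $M_\ell=C_0(2^\ell+L)$, where $C_0$ is a sufficiently large integer constant.

**Proposition 3** *Let $I$ be a block of level $\ell$, and let $J,J'$ range over the blocks of that level. Let $R$ be symmetric with zero diagonal, and assume $\|R_{IJ}\|\le\alpha M_\ell$ for all $J\ge I$. There are $M_\ell$ vectors $x^k$, equal to 0 before $I$ and to $\pm1$ elsewhere, such that $Y=\sum_k[x^k]$ satisfies*

$$\|R_{IJ}-Y_{IJ}\|\le\frac{\alpha M_\ell}{32}\quad(J\ge I),\qquad\quad \|Y_{JJ'}\|\le\frac{\alpha M_\ell}{32}\quad(J,J'>I). \tag{2}$$

**Proof:** Write $M=M_\ell$. The entrywise product of two matrices is a submatrix of their Kronecker product, so its norm is at most the product of their norms. Hence a power series $\sum_{k\ge1}a_kz^k$, applied entrywise to a matrix $A$, gives a matrix of norm at most $\sum|a_k|\|A\|^k$.

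Following an idea of Krivine [12], define entrywise
$$T_J=\sin\Big(\frac{\pi}{2M}R_{JI}\Big)\qquad(J\ge I).$$
Then $\|T_J\|\le\sinh(\pi\alpha/2)\le2\alpha$. Let $g_I$ be centered Gaussian with covariance $\Sigma=\mathrm{Id}+T_I$. We have $\|T_J\Sigma^{-1}T_{J'}^t\|\le8\alpha^2$. For $J>I$ we may therefore define $g_J$ by adding to each coordinate of $T_J\Sigma^{-1}g_I$ an independent centered Gaussian variable that brings its variance to 1.

Let $\Gamma$ be the covariance matrix of the resulting vector $g$. The $(J,I)$ submatrix of $\Gamma-\mathrm{Id}$ is $T_J$. For $J,J'>I$, its $(J,J')$ submatrix is $T_J\Sigma^{-1}T_{J'}^t$, with the diagonal removed if $J=J'$. This has norm at most $16\alpha^2$.

Let the $x^k$ be independent copies of $\operatorname{sign}(g)$, extended by zeros before $I$. The classical identity $E\,x_ix_j=\frac2\pi\arcsin\Gamma_{ij}$ gives $EY_{JI}=R_{JI}$ for $J\ge I$. For $J,J'>I$ it gives
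$$\|EY_{JJ'}\|\le\frac{2M}\pi\arcsin(16\alpha^2)\le16\alpha^2M=\frac{\alpha M}{64}.$$

On any union of one or two blocks, $\Gamma-\mathrm{Id}$ has norm at most $4\alpha$. Apply Observation 2 to each such union, with $\varepsilon=\alpha/64$ and $u=4L$. It follows that (2) holds with probability at least $1-2N^2e^{-4L}>1/2$. ■

To *subtract a batch of weight $w$ at $I$* means to apply Proposition 3 to $R/w$ and to replace $R$ by $R-wY$.

### 3.2 Solution

Put $\beta_\ell=\alpha M_\ell8^\ell$ and $b=\lfloor\beta_0/32\rfloor$. Note that $8\le\beta_\ell/\beta_{\ell-1}\le16$. The procedure of Table 2 acts on a residual matrix $R=(r_{ij})$, symmetric with zero diagonal.

> **Procedure** CLEAR($I$), where $I$ has level $\ell$
>
> Subtract a batch of weight $8^\ell$ at $I$
>
> **If** $\ell>0$ **Then**
>
> &emsp;Let $I_1<I_2$ be the two halves of $I$
>
> &emsp;CLEAR($I_1$); CLEAR($I_2$)
>
> **Else** (here $I=\{i\}$)
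>
> &emsp;Take $2b$ vectors $x^k$ equal to 0 before $i$ and to 1 at $i$
>
> &emsp;For each $j>i$, set $x^k_j=1$ in $b+r_{ij}$ of them and $x_j^k=-1$ in the others
>
> &emsp;$R\leftarrow R-\frac12\sum_k[x^k]$
>
> **EndIf**

Table 2: Procedure for cancelling the rows of a block

**Proposition 4** *Let $I$ have level $\ell$. Assume that $R$ is integral, that its rows before $I$ are zero, and that $\|R_{IJ}\|\le\beta_\ell$ for all blocks $J\ge I$ of level $\ell$. Then CLEAR($I$) can be carried out. At its end $R$ is integral, and its rows before and in $I$ are zero. Moreover, for blocks $J,J'>I$ of level $\ell$, the total change of $R_{JJ'}$ has norm at most $\beta_\ell/2$.*

**Proof:** All vectors used vanish before $I$, so the earlier rows stay zero. After the batch, $R$ is integral and $\|R_{IJ}\|\le\beta_\ell/32$ for $J\ge I$. Each $R_{JJ'}$ with $J,J'>I$ has changed by at most $\beta_\ell/32$. We now use induction on $\ell$.

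If $\ell=0$, then $|r_{ij}|\le b$, so the $2b$ vectors exist. They subtract $\frac12\big((b+r_{ij})-(b-r_{ij})\big)=r_{ij}$ from entry $(i,j)$. An off-diagonal entry with both indices after $i$ changes by half a sum of $2b$ signs, which is an integer of absolute value at most $b$. Its total change is at most $\beta_0/16$.

If $\ell>0$, then $\beta_\ell/32\le\beta_{\ell-1}/2$, so the hypothesis holds for $I_1$. The call CLEAR($I_1$) changes each submatrix of level $\ell-1$ lying after $I_1$ by at most $\beta_{\ell-1}/2$. The hypothesis then holds for $I_2$.

The norm of a matrix cut into four quarters is at most twice the largest norm of a quarter. The total change of $R_{JJ'}$ is therefore at most $\beta_\ell/32+2\beta_{\ell-1}\le\beta_\ell/2$. ■

### 3.3 Number of terms

The vectors produced by CLEAR have zero entries. Removing these adds a matrix that is known in advance, so we can compensate for it at the start.

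**Proposition 5** *Let $A$ be a symmetric integer matrix of order $N$, with zero diagonal and entries at most $K$ in absolute value. Then*
$$A=\sum_{k=1}^m u_k[x^k],$$
*where $m=O(N\log(NK))$, each $x^k$ belongs to $\{-1,1\}^N$, and each $4u_k$ belongs to $\{1,2,4,\dots\}$.*

**Proof:** For a block $I$ of level $\ell$, let $z^I$ be the indicator vector of the indices before $I$. Let $W_I$ be the total weight used by CLEAR($I$) outside its recursive calls. Thus $W_I=8^\ell M_\ell$ if $\ell>0$, and $W_I=M_0+b$ if $\ell=0$. The matrix
$$Q=\sum_IW_I[z^I],$$
where the sum is over the blocks of all levels, is integral and independent of $A$. Its norm is $N^{O(1)}$.

Start from $R=A-Q$. Let $j\ge0$ be the least integer with $\|R\|\le8^j\beta_L$, so that $j=O(\log(NK))$. For $i=j,j-1,\dots,1$, subtract a batch of weight $8^{L+i}$ at the block $\{1,\dots,N\}$. By Proposition 3, this turns the bound $8^i\beta_L$ on $\|R\|$ into the bound $8^{i-1}\beta_L$. Then call CLEAR($\{1,\dots,N\}$). By Proposition 4 the final residual is zero, so the subtracted terms add up to $A-Q$.

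Now replace each term $w[x]$ created by CLEAR($I$) outside its recursive calls by
$$\frac w2[x+z^I]+\frac w2[x-z^I]=w[x]+w[z^I].$$
The vectors $x\pm z^I$ have entries $\pm1$, and the sum of all terms becomes $A$. Their number is at most
$$jM_L+2\sum_{\ell=0}^L\frac N{2^\ell}\,C_0(2^\ell+L)+4bN=O(N\log(NK)).\qquad■$$

## 4 The positive problem with additive constant: counting

Call a binary $n\times m$ matrix $P$ *$K$-valued* if there are positive real weights for which the numbers $\sum_kw_kp_{ik}p_{jk}$, $i\ne j$, take at most $K$ distinct values. We show that such matrices are rare.

We reveal the rows of a random $K$-valued matrix one at a time, in the manner of the conditioning argument of Raghavendra and Tan [17]. While the remaining rows have large entropy, they vary in subspaces of large dimension. Since the weights are positive, these subspaces cannot all be mutually orthogonal. The weighted product of two independent rows would then take many values. The actual rows must therefore be strongly dependent, which makes the entropy fall quickly.

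Throughout this section and the Appendix, $m$ is large and $\delta=1/\log^2m$.

### 4.1 Mathematical properties

For a nonempty set $A\subseteq\{0,1\}^m$, let $\Lambda(A)\subseteq\mathbb Z^m$ be the lattice generated by the differences of points of $A$, and let $d(A)$ be its rank. Subtracting a fixed point of $A$ maps $A$ into $\Lambda(A)/2\Lambda(A)\cong\mathbb F_2^{d(A)}$.

A distribution on $\mathbb F_2^d$ is *$(\sigma,\kappa)$-spread* if, for every $k$, each affine subspace of codimension $k$ has probability at most $2^{\kappa-\sigma k}$. A distribution on $A$ is $(\sigma,\kappa)$-spread if its image in $\Lambda(A)/2\Lambda(A)$ is.

The first result is a lattice version of the density-restoring partition of Göös, Pitassi and Watson [9].

**Proposition 6** *The support of any distribution $\mu$ on $\{0,1\}^m$ has a partition into cells $A$ such that each $\mu(\cdot\mid A)$ is $(\delta,0)$-spread on $A$, and the cell containing a random point has entropy at most $m/\log m+2$.*

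**Proof:** Consider strictly increasing chains of lattices from $\{0\}$ to $\Lambda(A)$ in which each step adds one generator from $\{0,\pm1\}^m$. Let $\ell(A)$ be the greatest length of such a chain.

A step that raises the rank multiplies the covolume by at most $\sqrt m$. Any other step divides it by at least 2. So each step increases $(\text{rank})\log(2\sqrt m)-\log(\text{covolume})$ by at least 1. Integer lattices have covolume at least 1, whence $\ell(A)\le m\log m$.

Suppose a nonempty $A'\subseteq A$ maps into an affine subspace of codimension $k$ of $\Lambda(A)/2\Lambda(A)$. At least $k$ generators must be added to $\Lambda(A')$ to obtain $\Lambda(A)$. Hence $\ell(A')\le\ell(A)-k$.

Choose the cells one after another. If $U$ is the part of the support not yet covered, take a nonempty $A\subseteq U$ maximizing $\mu(A)2^{-\delta\ell(A)}$. Comparison with $A'$ gives $\mu(A')\le2^{-\delta k}\mu(A)$, which is the spread condition. Comparison with $U$ gives $\mu(A)\ge2^{-m/\log m}\mu(U)$. The entropy of the partition is thus at most
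$$\frac m{\log m}+\int_0^1\log\frac1u\,du\le\frac m{\log m}+2.\qquad■$$

The second result is proved in the Appendix.

**Proposition 7** *There is a constant $c_0\in(0,1)$ such that the following holds for large $m$, with*
$$\lambda=\frac{c_0\log m}{\log\log m}.$$
*Let $q\in[m^5,2m^5]$ be a prime and $B$ a bilinear form on $\mathbb F_q^m$. Let $x,y$ be independent, with $(\delta,\sqrt m)$-spread distributions on sets $A,A'\subseteq\{0,1\}^m$. Let $\rho$ be the rank of $B$ on the reduction of $\Lambda(A)\times\Lambda(A')$ modulo $q$. Then, for every $v\in\mathbb F_q$,*
$$\Pr\big(B(x,y)=v\big)\le8\cdot2^{-\lambda\rho/m}.$$

Rao and Yehudayoff [18] prove the stronger bound $O(m^{-1/2})$ for the ordinary inner product of uniform points of two sets $A,A'\subseteq\{-1,1\}^m$ with $|A||A'|\ge2^{1.01m}$. Here we need arbitrary forms and sets of size $2^{o(m)}$.

### 4.2 Number of $K$-valued matrices

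**Proposition 8** *Let $n$ be large and $2\le K\le n\le m\le n\log n$. The logarithm of the number of $K$-valued $n\times m$ matrices is*
$$O\left(\frac{m^2\log\lambda}{\lambda}+nm\sqrt{\frac{\log K}\lambda}\right).$$

**Proof:** We write $H$ for Shannon entropy and $I$ for mutual information.

*Step 1: the weights.* Let $P$ be $K$-valued. The equalities between its fitted values form a homogeneous linear system in $w$, with coefficients in $\{0,\pm1\}$. Together with the constraints $w_k\ge1$, they define a nonempty polyhedron. Cramer's rule at a vertex gives, after scaling, a solution in positive integers at most $m!$.

Fix such a solution $w$ for each $P$, taking the same one for matrices that differ by a permutation of rows. Put $\langle u,u'\rangle_w=\sum_kw_ku_ku'_k$. Let $\mathcal V$ be the set of the at most $K$ products of rows with distinct indices.

Now draw $P$ uniformly among the $K$-valued matrices, and call its rows $x_1,\dots,x_n$. We must bound $H(P)$. Independently of $P$, draw a uniform prime $q\in[m^5,2m^5]$. Revealing $w$ could reveal all of $P$, so we reveal only
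$$\Xi=(q,\ w\bmod q,\ \mathcal V\bmod q),\qquad H(\Xi)=O(m\log m).$$
The rows are exchangeable conditionally on $(q,w,\mathcal V)$. For $0\le k<n$, put
$$h_k=H(x_{k+1}\mid x_1,\dots,x_k,\Xi),\qquad \tau_k=I(x_{k+1};\Xi\mid x_1,\dots,x_k).$$
Then $m\ge h_0\ge h_1\ge\cdots$, and the chain rule gives
$$\sum_k\tau_k\le H(\Xi),\qquad H(P)\le H(\Xi)+\sum_kh_k. \tag{3}$$

*Step 2: large entropy forces large rank.* Fix $k\le n/2$. Write $Z=(x_1,\dots,x_k)$, $x=x_{k+1}$ and $y=x_{k+2}$. Let $\mu$ be the law of $x$ given $Z$ alone, and partition its support by Proposition 6. For $i>k$, let $A_i$ be the cell containing $x_i$ and let $d_i=d(A_i)$. Observation 1 gives $|A_i|\le2^{d_i}$, so
$$h_k\le H(x\mid Z)\le\frac m{\log m}+2+Ed_{k+1}. \tag{4}$$

Since the weights are positive, $\langle\cdot,\cdot\rangle_w$ is an inner product. Let $\Pi_i$ be the corresponding orthogonal projector onto the real span of $\Lambda(A_i)$. Let $\rho_{ij}$ be the real rank of $\langle\cdot,\cdot\rangle_w$ on $\Lambda(A_i)\times\Lambda(A_j)$. The operator $\Pi_i\Pi_j$ is a contraction of rank $\rho_{ij}$, so its trace is at most $\rho_{ij}$. By the Cauchy–Schwarz inequality,
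$$\sum_{i,j>k}\rho_{ij}\ \ge\ \operatorname{tr}\Big(\big(\sum_{i>k}\Pi_i\big)^2\Big)\ \ge\ \frac1m\Big(\sum_{i>k}d_i\Big)^2.$$
Taking expectations and using exchangeability,
$$E\rho_{k+1,k+2}\ge\frac{(Ed_{k+1})^2}m-\frac m{n-k}. \tag{5}$$

Let $B$ be the reduction of $\langle\cdot,\cdot\rangle_w$ modulo $q$, and let $\rho$ be its rank on the reduction of $\Lambda(A_{k+1})\times\Lambda(A_{k+2})$. Both lattices have generators in $\{0,\pm1\}^m$. The real rank is therefore attained by a nonzero integer minor of absolute value at most $m!(m\cdot m!)^m\le2^{m^3}$.

This minor depends only on $P$ and has at most $m^3$ prime divisors. The prime $q$ is chosen independently among at least $m^4$ primes. So the rank drops with probability at most $1/m$, and $E\rho\ge E\rho_{k+1,k+2}-1$. Combining this with (4), (5) and $m/(n-k)\le2\log n$, we obtain
$$h_k^2\le2m\,E\rho+O(m^2/\log^2m). \tag{6}$$

*Step 3: large rank forces dependence.* Let $\mu'$ be the law of $x$ given $(Z,\Xi)$. Call a point $u$ of a cell $A$ with $\mu'(A)>0$ *regular* if
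$$\mu'(u\mid A)\le2^{\sqrt m-1}\mu(u\mid A).$$
The variable $\log\big(\mu'(x\mid A_{k+1})/\mu(x\mid A_{k+1})\big)$ has mean $I(x;\Xi\mid Z,A_{k+1})$. This is at most $\tau_k$, because $A_{k+1}$ is a function of $(Z,x)$. Its negative part has mean at most 1, because $\log t\le t$. Markov's inequality gives
$$\Pr(x\text{ is not regular})\le\frac{\tau_k+1}{\sqrt m-1}. \tag{7}$$

Restrict $\mu'(\cdot\mid A)$ to the regular points, and complete it to a probability distribution by adding a multiple of $\mu(\cdot\mid A)$. The result is at most $2^{\sqrt m}\mu(\cdot\mid A)$, so it is $(\delta,\sqrt m)$-spread on $A$.

Fix $(Z,\Xi)$. This fixes the cells, the form $B$ and the set $\mathcal V\bmod q$. Let $\rho(u,u')$ be the rank of $B$ associated with the cells of $u$ and $u'$. Define $F(u,u')=\lambda\rho(u,u')/m$ if both points are regular and $B(u,u')\in\mathcal V\bmod q$, and $F(u,u')=0$ otherwise. Proposition 7, applied to the completed distributions on each pair of cells, gives
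$$E_{\mu'\otimes\mu'}\,2^F\le1+8K.$$

For any distributions $\nu$ and $\nu'$, Jensen's inequality gives $E_\nu F\le D(\nu\|\nu')+\log E_{\nu'}2^F$, where $D$ is relative entropy. Take for $\nu$ the conditional law of $(x,y)$, take $\nu'=\mu'\otimes\mu'$, and average over $(Z,\Xi)$. We get
$$EF(x,y)\le I(x;y\mid Z,\Xi)+\log(1+8K)=h_k-h_{k+1}+\log(1+8K).$$

The actual rows always satisfy $B(x,y)\in\mathcal V\bmod q$. By (7),
$$EF(x,y)\ge\frac{\lambda E\rho}m-\frac{2\lambda(\tau_k+1)}{\sqrt m-1}.$$
Together with (6), this yields, for $k\le n/2$,
$$\frac{\lambda h_k^2}{m^2}\le2(h_k-h_{k+1})+m^{-1/3}\tau_k+O(\log K). \tag{8}$$

*Step 4: summation.* Put $\gamma=m^2/\lambda$ and $j_0=\lceil m/\lambda\rceil$. For $j_0\le j\le n/4$, sum (8) over $j\le k<2j$. By (3), the terms in $\tau_k$ contribute $O(m^{2/3}\log m)=O(j)$. Since $h_k$ is non-increasing,
$$h_{2j}^2\le\frac{2\gamma}jh_j+\eta^2,\qquad\text{where }\eta=O\big(m\sqrt{\log K/\lambda}\big).$$

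The bound $h_j\le16\gamma/j+\eta$ is trivial for $j=j_0$, since $h_j\le m$. It passes from $j$ to $2j$, because
$$32\gamma^2/j^2+2\gamma\eta/j+\eta^2\le(8\gamma/j+\eta)^2.$$
It thus holds for all $j=2^ij_0\le n/2$.

If $2j_0\le k<n$, one such $j$ lies in $(k/4,k/2]$, and so $h_k\le64\gamma/k+\eta$. The terms with $k<2j_0$ add up to at most $2j_0m\le4\gamma$. As $n/j_0\le\lambda$, (3) gives $H(P)=O(\gamma\log\lambda+n\eta)$. ■

## 5 Number of clusters

**Theorem 1** *Every $S\in\mathcal S(n,K)$ is represented with positive weights, an additive constant and $O(n\log(nK))$ clusters. The weights can be taken to be powers of 2.*

*For fixed $\varepsilon>0$ and $K\ge n^\varepsilon$, the worst-case number of clusters in this model is $\Theta(\min\{n^2,n\log K\})$, with constants depending on $\varepsilon$.*

**Proof:** Let $N$ be the power of 2 with $n<N\le2n$. Obtain $A$ from $S$ by setting the diagonal to zero and adding zero rows and columns. Apply Proposition 5. Since $[x]=[-x]$, we may assume $x^k_N=1$ for all $k$.

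Put $p_{ik}=(1+x_i^k)/2$, $w_k=4u_k$ and $c=-\sum_ku_k$. For distinct $i,j\le n$,
$$c+\sum_kw_kp_{ik}p_{jk}=\sum_ku_k\big(x_i^k+x_j^k+x_i^kx_j^k\big)=a_{iN}+a_{jN}+a_{ij}=s_{ij}.$$
The second statement follows from the first and from Propositions 1 and 2. ■

The proof is constructive. Each batch is redrawn until (2) holds, which takes fewer than two trials on average. The representation is thus found in an expected number of operations polynomial in $n$ and $\log K$, counting real arithmetic, elementary functions and Gaussian samples at unit cost.

For nonmetric data, one asks only that the fitted values be ordered as the similarities are, ties included.

**Theorem 2** *The rank order of any real similarity matrix is reproduced with $O(n\log n)$ clusters of positive weights. For fixed $\varepsilon>0$, the fraction of strict orders of the pairs that can be reproduced with at most $(1-\varepsilon)n\log n$ clusters tends to zero, even with unrestricted weights.*

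**Proof:** Replace the similarities by their ranks and apply Theorem 1 with $K\le n^2$.

Conversely, fix $P$. The differences between fitted values are fewer than $n^4$ linear forms in $w$. The nonzero ones cut $\mathbb R^m$ into at most $n^{4m}$ open regions. Hence at most $2^{m(n+4\log n)}$ strict orders are reproduced with $m$ clusters. The total number of strict orders is $\binom n2!=2^{(1-o(1))n^2\log n}$. ■

**Theorem 3** *There is a constant $c_1>0$ such that the following holds for large $n$ and $2\le K\le n$. Except for a fraction at most $K^{-n^2/4}$, the matrices of $\mathcal S(n,K)$ need more than*
$$c_1\,\frac{n\sqrt{\log n\,\log K}}{\log\log n}$$
*clusters in every representation with positive real weights and an additive constant.*

**Proof:** Let $m$ be the integer part of this quantity. For large $n$ we have $n\le m\le n\log n$. The matrix $P$ of a representation with $m$ clusters is $K$-valued.

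In Proposition 8 the first term is $O(c_1^2n^2\log K)$ and the second is $o(n^2\log K)$. Each $P$ represents at most $K^{m+1}$ matrices. For $c_1$ small enough, at most $K^{n^2/8}$ elements of $\mathcal S(n,K)$ are therefore represented with $m$ clusters. ■

By Proposition 2, requiring positive weights thus multiplies the number of clusters of almost every $0-1$ matrix by an unbounded factor, even when the constant is free.

For $K=2$, a factor $\sqrt{\log n}\,\log\log n$ separates Theorems 1 and 3. We expect $n\log n$ to be the true order, but have not proved it. The implied constants in Section 3 are large, and we make no claim about the performance of the procedure on small data sets.

## Appendix

## I Anti-concentration of bilinear forms

We prove Proposition 7 by showing that sums of independent copies of a spread vector gain entropy quickly. The use of the polynomial Freiman–Ruzsa theorem to control inner products goes back to work on approximate duality [2], and repeated convolution is used as by Bourgain and Gamburd [4].

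For a distribution $\nu$ on a finite abelian group, put $H_2(\nu)=-\log\sum_u\nu(u)^2$. We have $H_2(\nu*\nu)\ge H_2(\nu)$ and
$$\max_u(\nu*\nu)(u)\le2^{-H_2(\nu)}\le\max_u\nu(u). \tag{9}$$
Two published results are needed.

**Weighted Balog–Szemerédi–Gowers lemma** (see [21]). *There is a constant $C_1\ge1$ with the following property. Let $\nu$ be a symmetric distribution on a finite abelian group, and let $g=H_2(\nu*\nu)-H_2(\nu)+1$. Then there is a set $T$ such that:*

- *$|T|\le2^{H_2(\nu)+C_1g}$;*
- *some translate of $T$ has probability at least $2^{-C_1g}$;*
- *$T+T$ is covered by at most $2^{C_1g}$ translates of $T$.*

This is the usual statement with parameter $2^g$, for which $\|\nu*\nu\|_2>2^{-g}\|\nu\|_2$.

**Polynomial Freiman–Ruzsa theorem** (Gowers, Green, Manners and Tao [10, Theorem 1.2]). *If $T\subseteq\mathbb F_2^k$ is nonempty and $|T+T|\le M|T|$, then $T$ is covered by at most $2M^{12}$ cosets of a subspace of size at most $|T|$.*

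### I.1 Sums modulo 2

**Proposition 9** *Let $0<\sigma<1$ and $\kappa\ge1$. If a distribution on $\mathbb F_2^d$ is $(\sigma,\kappa)$-spread, then its fourth convolution power is $(\sigma',3\kappa)$-spread, where $\sigma'=\sigma+\sigma(1-\sigma)/(15C_1)$.*

**Proof:** An affine subspace of codimension $k$ is a fibre of a linear map onto $\mathbb F_2^k$. The image $\nu$ of the distribution under this map is again $(\sigma,\kappa)$-spread. By (9), it suffices to prove $H_2(\nu*\nu)\ge\sigma'k-3\kappa$.

Put $h=H_2(\nu)$, so that $h\ge\sigma k-\kappa$, and define $g$ as above. The two quoted results give an affine subspace of dimension at most $h+C_1g$ and probability at least $2^{-14C_1g}$. The spread condition then gives
$$\sigma(k-h-C_1g)\le\kappa+14C_1g.$$
Consequently,
$$H_2(\nu*\nu)=h+g-1\ge h+\frac{\sigma(k-h)-\kappa}{15C_1}-1.$$
The right side increases with $h$. At $h=\sigma k-\kappa$ it is at least $\sigma'k-3\kappa$. ■

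Start from $(\sigma,\kappa)=(\delta,\sqrt m)$. After $O(\log\log m)$ applications of Proposition 9, we have $\sigma\ge1-1/(2\log m)$ and still $\kappa\le m/(2\log m)$. Hence there is an integer $s_0=(\log m)^{O(1)}$ with the following property.

Let $\nu$ be $(\delta,\sqrt m)$-spread on a set whose lattice $\Lambda$ has rank $d$. Let $\nu_t$ be the law of the sum of $2^ts_0$ independent differences $y-y'$, where $y$ and $y'$ are independent with law $\nu$. Then $\nu_0$ is supported on $\Lambda\cap[-s_0,s_0]^m$, and
$$\nu_0(u+2\Lambda)\le2^{m/\log m-d}\qquad\text{for all }u\in\Lambda. \tag{10}$$
The $\nu_t$ are symmetric, and $\nu_{t+1}=\nu_t*\nu_t$.

### I.2 Sums in other quotients

**Proposition 10** *Let $\pi$ be a homomorphism from $\Lambda$ to a finite abelian group, and let $r\ge1$ be an integer. Assume that no fibre of $\pi$ contains more than $2^f$ points of $[-2^rs_0,2^rs_0]^m$ that are pairwise incongruent modulo $2^r\Lambda$. Then, for all $t\ge0$,*
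$$H_2(\pi\nu_t)\ge\big(1-e^{-t/(3C_1r)}\big)\,\Delta,\qquad\text{where }\Delta=r\Big(d-\frac{2m}{\log m}\Big)-f.$$

**Proof:** We may assume $\Delta>0$. Put $h_t=H_2(\pi\nu_t)$ and $g=h_{t+1}-h_t+1$. Let $T$ be given by the Balog–Szemerédi–Gowers lemma for $\pi\nu_t$.

Since $\pi\nu_t$ is an average of translates of $\pi\nu_0$, some translate of $T$ has probability at least $2^{-C_1g}$ under $\pi\nu_0$. By (10), the support of $\nu_0$ contains a set $D$ that maps into this translate, has its points pairwise incongruent modulo $2\Lambda$, and satisfies
$$\log|D|\ge d-m/\log m-C_1g.$$

Consider the $|D|^r$ sums $\sum_{j<r}2^ju_j$ with $u_j\in D$. They lie in $[-2^rs_0,2^rs_0]^m$. They are pairwise incongruent modulo $2^r\Lambda$, because $u_0,u_1,\dots$ can be read off in turn. Their images lie in a translate of
$$T_r=\Big\{\sum_{j<r}2^jv_j:\ v_j\in T\Big\}.$$

We bound $|T_r|$ in the manner of Bukh [5]. If $T_r\subseteq X+T$, then $T_{r+1}\subseteq\{2u:u\in X\}+T+T+T$. The set $T+T+T$ is covered by at most $2^{2C_1g}$ translates of $T$. By induction,
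$$|T_r|\le2^{2C_1g(r-1)}|T|\le2^{h_t+2C_1gr}.$$

Since $|D|^r\le2^f|T_r|$, we get $3C_1rg\ge r(d-m/\log m)-f-h_t$. As $3C_1\le m/\log m$, this implies
$$h_{t+1}-h_t\ge\frac{\Delta-h_t}{3C_1r}.$$
Iterating from $h_0\ge0$ gives the result. ■

### I.3 Proof of Proposition 7

Let $\mu,\nu$ be the laws of $x,y$. Put $\Lambda=\Lambda(A)$ and $\Lambda'=\Lambda(A')$, with ranks $d$ and $d'$, and define $\mu_t,\nu_t$ as in Section I.1. There are linear maps $\pi,\pi'$ from the reductions of $\Lambda,\Lambda'$ modulo $q$ onto $\mathbb F_q^\rho$ such that
$$B(u,u')=\pi(u)\cdot\pi'(u')\qquad(u\in\Lambda,\ u'\in\Lambda').$$
Their fibres have dimension at most $d-\rho$ and $d'-\rho$ respectively. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The implied constants below do not depend on $c_0$.

Suppose the conclusion fails for some $v$, and put $a=\lfloor\lambda\rho/m\rfloor$. Then $3\le a\le\lambda$ and $\Pr(B(x,y)=v)>4\cdot2^{-a}$. We shall deduce that
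$$\rho\log m=O(am\log\log m). \tag{11}$$
Since $am\log\log m\le c_0\rho\log m$ and $\rho>0$, this is a contradiction when $c_0$ is small enough.

*Step 1: parameters.* Put $t=\lceil3C_1a\ln\log m\rceil$ and $s=2^{t+1}s_0$. Then $\log s=O(a\log\log m)$, so $s\le m^{1/10}$ if $c_0$ is small.

For $1\le k\le a$, apply Proposition 10 to the quotient map $\Lambda'\to\Lambda'/2^k\Lambda'$, with $r=k$ and $f=0$. Together with (9), it gives
$$\nu_{t+1}(u+2^k\Lambda')\le2^{-k(d'-3m/\log m)}\qquad(u\in\Lambda'). \tag{12}$$

Let $\bar r$ be the largest integer such that $2^{\bar r}\cdot4s\log q\le q$. Then $\bar r\ge a$ and $\log q-\bar r=O(a\log\log m)$.

*Step 2: a chain of large Fourier coefficients.* Call $u\in A$ *rich* if $\Pr(B(u,y)=v)\ge2\cdot2^{-a}$. The vector $x$ is rich with probability at least $2^{-a}$.

Put $\phi_u(\theta)=E\chi(\theta B(u,y))$. For a rich $u$ and any $\theta\in\mathbb F_q$,
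$$2\cdot2^a\le E\Big|\sum_{0\le i<2^a}\chi\big(i\theta(B(u,y)-v)\big)\Big|^2\le2^a+2^{2a}\max_{1\le j<2^a}|\phi_u(j\theta)|.$$
So the maximum is at least $2^{-a}$. Starting from $\theta_0=1$, we can therefore choose integers $1\le j_i<2^a$ such that, in $\mathbb F_q$,
$$\theta_i=j_i2^{-a}\theta_{i-1}\qquad\text{satisfies}\qquad|\phi_u(\theta_i)|\ge2^{-a}. \tag{13}$$

Write $j_i/2^a=b_i/2^{a_i}$ in lowest terms. Then $b_i$ is odd, $b_i<2^{a_i}$ and $1\le a_i\le a$. Stop at the last index $J$ for which $r=a_1+\dots+a_J$ is at most $\bar r$. Thus $r>\bar r-a$ and $1\le J\le\bar r\le\log q$.

There are at most $2^{a\bar r}$ possible sequences $(j_1,\dots,j_J)$. Fix one for which (13) holds, for all $1\le i\le J$, on a set of points $u$ of $\mu$-probability at least $2^{-a(\bar r+1)}$.

*Step 3: a sum of nearly full entropy.* Let $Y_1,\dots,Y_J$ be independent with law $\nu_{t+1}$, and define
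$$Y=\sum_{i=1}^Jb_1\cdots b_i\,2^{a_{i+1}+\dots+a_J}\,Y_i\in\Lambda'.$$
Modulo $q$ we have $2^{-r}Y=\sum_i\theta_iY_i$.

Since the $b_i$ are odd, the values of $Y$ and of $Y_{i+1},\dots,Y_J$ determine $Y_i$ modulo $2^{a_i}\Lambda'$. By (12), each value of $Y$ has probability at most $2^{-r(d'-3m/\log m)}$.

The coordinates of $Y$ are at most $Js2^r\le q/4$ in absolute value, so distinct values remain distinct modulo $q$. A fibre of $\pi'$ has at most $q^{d'-\rho}$ points. Hence
$$H_2(\pi'Y)\ge r\Big(d'-\frac{3m}{\log m}\Big)-(d'-\rho)\log q\ge\rho\log q-O(am\log\log m). \tag{14}$$

*Step 4: the bias persists.* Put $\psi(\theta)=\chi(2^{-r}\theta)$. For every $u\in A$,
$$E\psi(B(u,Y))=\prod_{i=1}^J|\phi_u(\theta_i)|^{2s}\ge0.$$
Taking $Y$ independent of $x$, Step 2 gives
$$E\psi(B(x,Y))\ge2^{-a(\bar r+1)-2asJ}\ge2^{-m^{1/5}}.$$

Put $t'=\lfloor\frac12\log m\rfloor$ and $s'=2^{t'}s_0\le m^{3/5}$. Let $X$ have law $\mu_{t'}$ and be independent of $Y$. By Jensen's inequality,
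$$E\psi(B(X,Y))=E_Y\big|E_x\psi(B(x,Y))\big|^{2s'}\ge2^{-2m^{4/5}}\ge2^{-m}.$$

The matrix $\big(\psi(u\cdot u')\big)$, indexed by $u,u'\in\mathbb F_q^\rho$, has orthogonal rows and spectral norm $q^{\rho/2}$. Therefore (Lindsey's lemma)
$$|E\psi(B(X,Y))|^2\le q^\rho\,2^{-H_2(\pi X)-H_2(\pi'Y)}.$$
With (14), we conclude that
$$H_2(\pi X)=O(am\log\log m). \tag{15}$$

*Step 5: comparison.* Apply Proposition 10 to $\mu$ and $\pi$, with both of its parameters $r$ and $t$ equal to $t'$. The integer points of $[-s',s']^m$ are distinct modulo $q$. By Observation 1 we may thus take
$$f=(d-\rho)\log(2s'+1)\le(d-\rho)t'+O(m\log\log m).$$
This gives
$$H_2(\pi X)\ge\big(1-e^{-1/(3C_1)}\big)\big(\rho t'-O(m\log\log m)\big).$$
Comparison with (15) proves (11), and with it Proposition 7. ■
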